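\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcounter{stepno}[section]
\newcommand{\step}[1]{\par\medskip\refstepcounter{stepno}%
\noindent\textbf{Step \thestepno: #1}\par\nobreak\smallskip}

\begin{document}

\title[High-Roller Syndicates]{High-Roller Syndicates: Sharp Limits on the House's Gain in Parimutuel Wagering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the house gain when like-minded bettors merge into a high roller? An example of Bayraktar and Munk points the other way, because a large bettor holds back to protect her own odds. We settle the question in their model of risk-neutral, budget-constrained bettors, extended to $n$ outcomes and $m$ syndicates. With two outcomes, the house never gains. With $n\ge3$ outcomes and a fixed take, syndication multiplies its revenue by at most $N=\min\{n,m+1\}$, and this constant is best possible for every take below $40\%$. If the house chooses its take optimally, the best constant is $(1+o(1))\ln N$ as $N\to\infty$, and large gains require a small take. Three outcomes and one high roller already suffice to raise the optimal revenue by $17\%$.
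\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Consider a race with $n$ possible winners. In a {\it parimutuel} pool, the house keeps a fraction $1-\kappa$ of all wagers, called the {\it take}. If Outcome $j$ occurs, each unit staked on it returns
\[
\kappa\left(\frac{\text{Money in the Pool}}{\text{Money on Outcome $j$}}\right).
\]
A small bettor can treat this ratio as given. A large one must allow for the fact that her own wager lowers it.

Bayraktar and Munk (\cite{BM}) studied a two-outcome game with both kinds of bettor: a continuum of {\it diffuse} players and one {\it atomic} player, or high roller. Their fourth example isolates the effect of size. It compares two populations with nearly the same distribution of wealth across beliefs. In one, the supporters of Outcome 1 are diffuse. In the other, their wealth belongs to the high roller. Numerically, the house earns less from the second population at every take, and much less when it sets the take optimally. The authors attribute this to the high roller's reluctance to bet at poor odds.

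How far does this conclusion extend? We fix a crowd of diffuse bettors together with $m$ groups, each having a common belief and a budget. In the {\it dispersed} game, the members of each group bet separately. In the {\it syndicated} game, each group bets as one atomic player. Beliefs and wealth are identical in the two games. We ask how large the ratio of syndicated to dispersed revenue can be.

Theorem \ref{fixed thm} answers this for a fixed take. With two outcomes, the ratio never exceeds $1$, so the example in \cite{BM} reflects a general law. The law fails as soon as there is a third outcome. For $n\ge3$, the ratio is at most
\[
N=\min\{n,\,m+1\},
\]
and it comes arbitrarily close to $N$ whenever $\kappa>3/5$. In particular, a single high roller can nearly double the house's revenue without bringing any new wealth.

The reversal has the same cause as the reluctance. To protect the odds on her best bet, a high roller moves some money to a second-best outcome that the dispersed members of her group would ignore. If this outcome is a long shot, a small sum enlarges its pool by a large factor. The odds on everything else improve, and marginal bettors enter until the other pools have grown by a similar factor.

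A house facing dispersed bettors could respond by changing its take. Theorem \ref{opt thm} shows that this reduces the largest possible gain from linear to logarithmic, and no further. We compare the syndicated revenue at a given $\kappa$ with the best dispersed revenue over all takes. The supremum of this ratio is
\[
(1+o(1))\ln M\quad\text{as}\quad M=\min\left\{n,\ m+1,\ (1-\kappa)^{-1/2}\right\}\to\infty,
\]
and it is bounded whenever $M$ is. A large gain therefore needs many outcomes, many syndicates, and a small take. When the house optimizes in both games, the supremum is $(1+o(1))\ln N$ (Corollary \ref{two stage cor}).

None of this depends on equilibrium selection. The upper bounds hold for all pure-strategy equilibria. In the examples proving sharpness, equilibria exist and all of them exhibit the gain. The crowd in these examples has a continuous, everywhere positive density, as \cite{BM} requires.

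Section \ref{lit} places the results in context, and Section \ref{model} defines the two games. The theorems are stated and explained in Section \ref{theory}. Section \ref{num} works through two small markets. The longer proofs occupy Appendices \ref{design app}--\ref{opt app}.

\section{Related Literature}\label{lit}

The closest work is \cite{BM}, whose model is our syndicated game with $n=2$ and $m=1$. Its theorem concerns existence and uniqueness, and its revenue comparisons are numerical. The two-stage game in which the house first selects the take appears in Watanabe's model with two horses and a continuum of bettors (\cite{Wat}). Isaacs solved the problem of a single large bettor without a budget (\cite{Isa}). Chadha and Quandt considered several large bettors (\cite{CQ}), and Ottaviani and S\o rensen developed the analogy between such bettors and Cournot oligopolists (\cite{OS}). That analogy suggests that concentration shrinks the pool.

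Parimutuel markets with price-taking bettors and many outcomes go back to Eisenberg and Gale (\cite{EG}). Once the total payout is fixed, our dispersed game is a Fisher market with quasi-linear utilities. For finitely many buyers, the convex program that we use is known (\cite{CYZ}; \cite{Cole}). So is the fact that the clearing prices are the smallest prices at which demand can be met (\cite{FGL}; see also \cite{Con}). Propositions \ref{subst prop} and \ref{clear prop} adapt these ideas to a continuum, and we claim no novelty for them.

Finster, Goldberg, and Lock also proved that, in such a market, competitive prices maximize the revenue of a seller with a fixed supply and no costs (\cite{FGL}). Conitzer et al.\ obtained a related result for first-price pacing (\cite{Con}). Neither result covers our comparison. A syndicate does not buy a price-taker's bundle, and the house must pay for the prizes that it supplies. The syndicated game is instead a relative of the trading post game (\cite{SS}; \cite{FLZ}), with the difference that the prize is funded by the bids.

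Our question is in the spirit of the {\it price of collusion} in congestion games, which compares atomic coalitions with their non-atomic members (\cite{HTW}; \cite{CCS}). Our logarithmic lower bound borrows the equal-revenue demand curve, a standard device in auction theory (see, e.g., \cite{HN}). We know of no earlier bound on the revenue gain from parimutuel syndication, nor of an earlier example with a gain.

\section{Model Details}\label{model}

There are $n\ge2$ outcomes, and a belief is a point of the probability simplex $\Delta\subset\mathbb R^n$. For a nonnegative vector $p$, we write $|p|=\sum_jp_j$ and $p(U)=\sum_{j\in U}p_j$. Inequalities and maxima of vectors are taken coordinatewise.

\begin{defn}
A {\it population} consists of a {\it crowd} and $m\ge1$ {\it groups}. The crowd is a finite measure $\mu$ on $\Delta$ with a continuous, everywhere positive density. It records how the crowd's wealth is distributed across beliefs. Group $i$ has belief $q_i=(q_{ij})_j\in\Delta$ and wealth $w_i>0$.
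\end{defn}

Everyone is risk-neutral and may stake any nonnegative amounts whose sum does not exceed her wealth. The crowd's wagers are measurable functions of belief. Suppose that a total of $X_j>0$ is staked on each Outcome $j$. We define the {\it volume} and the {\it prices} by
\[
v=\kappa|X|\qquad\text{and}\qquad p_j=X_j/v .
\]
In effect, the house sells $v$ tickets on each outcome, and a ticket on Outcome $j$ costs $p_j$ and pays $1$ if it wins. We have $|p|=1/\kappa$, and the house's {\it revenue} is
\begin{equation}\label{rev}
(1-\kappa)|X|=v\,(|p|-1)=vt,\qquad\text{where } t=1/\kappa-1 .
\end{equation}

For a diffuse bettor with belief $b$, the best expected return on a unit of wealth is
\[
\lambda_b(p)=\max\{1,\ b_1/p_1,\dots,b_n/p_n\}.
\]
Her wager is {\it optimal at $p$} if she backs only outcomes with $b_j/p_j=\lambda_b(p)$, and stakes all of her wealth when $\lambda_b(p)>1$. We call a bettor or group with belief $b$ {\it eager} at $p$ if $\lambda_b(p)>1$, and {\it idle} otherwise. Thus, idle means that $b\le p$. We abbreviate $\lambda_{q_i}$ to $\lambda_i$.

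An atomic player with belief $q$ and wealth $w$ instead takes her opponents' totals $d=(d_j)_j$ as given. She chooses $a\ge0$ with $|a|\le w$ to maximize
\begin{equation}\label{payoff}
\kappa\,(|a|+|d|)\sum_j\frac{q_ja_j}{a_j+d_j}-|a| ,
\end{equation}
where a term with $a_j=0$ is read as zero.

\begin{defn}
Fix $\kappa\in(0,1)$, and consider feasible wagers with $X_j>0$ for all $j$.\footnote{This excludes the empty pool. It also excludes unbacked outcomes, whose odds would be infinite.} Suppose that every crowd member's wager is optimal at the resulting prices. The wagers form
\begin{enumerate}
\item a {\it dispersed equilibrium} if each group's wager is also optimal at these prices;
\item a {\it syndicated equilibrium} if each group's wager maximizes (\ref{payoff}), given all other wagers.
\end{enumerate}
We write $D$ for the supremum of the revenue over all $\kappa$ and all dispersed equilibria, and $S$ for the same supremum over syndicated equilibria (zero if there are none).
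\end{defn}

The numbers $D$ and $S$ are the house's optimal revenues when it moves first. The example in \cite{BM} represents a dispersed group by a sharply peaked density. We give its members exactly the syndicate's belief, so that the two games differ only in who makes the decisions.

\section{Theoretical Results}\label{theory}

Propositions \ref{subst prop} and \ref{clear prop} describe the dispersed game, and Proposition \ref{atomic prop} describes a syndicate's best response. Proposition \ref{design prop} turns finite data into examples. The main results, Theorems \ref{fixed thm} and \ref{opt thm}, come next.

\begin{prop}\label{subst prop}
Let $p,p'\in(0,\infty)^n$.
\begin{enumerate}
\item Let $U=\{j:p'_j>p_j\}$. A diffuse bettor who optimally backs an outcome in $U$ at $p'$ stakes all of her wealth on $U$ in any optimal wager at $p$.
\item For Lebesgue-almost every belief, the same holds for $U=\{j:p'_j\ge\rho p_j\}$, where $\rho\ge1$.
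\end{enumerate}
\end{prop}

In words, diffuse money does not leave the outcomes whose prices have fallen the most.

\begin{proof}
Suppose that she backs $j\in U$ at $p'$, and let $k\notin U$. Then $b_j/p'_j\ge\max\{1,b_k/p'_k\}$ and $p'_j/p_j>p'_k/p_k$, so $b_j/p_j>b_k/p_k$. Also $b_j/p_j\ge1$. This last inequality is strict in (i), and it is strict off a hyperplane in (ii).
\end{proof}

It is convenient to index dispersed equilibria by their volume. We say that $p\in(0,\infty)^n$ {\it covers} the volume $v$ if the crowd and the groups have wagers, optimal at $p$, that total at most $vp_j$ on each Outcome $j$. If the totals can be made equal to $vp_j$, then $p$ {\it clears} $v$. Set
\[
V(p)=\int_\Delta\ln\lambda_b(p)\,\mu(db)+\sum_iw_i\ln\lambda_i(p).
\]

\begin{prop}\label{clear prop}
For each population, the following hold.
\begin{enumerate}
\item Each $v>0$ is cleared by exactly one vector $p(v)$. It is the unique minimizer of $V(p)+v|p|$, and its coordinates are at most $1$.
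\item If $\bar p$ covers $v$, then $p(v)\le\bar p$. In particular, $p(v)$ is nonincreasing in $v$.
\item A dispersed equilibrium exists for each $\kappa\in(1/n,1)$, and
\begin{equation}\label{D eq}
D=\sup_{v>0}v\,(|p(v)|-1)\in(0,\infty).
\end{equation}
\end{enumerate}
Parts (i) and (ii) also hold for a finitely supported $\mu$ with $\mu\{b_j>0\}>0$ for all $j$.
\end{prop}

Part (ii) lets us bound the dispersed revenue by exhibiting a covering vector, without finding an equilibrium. We will also use a standard fact, which we call {\it stability of minimizers}. If finite convex functions on $(0,\infty)^n$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. This holds because the convergence is locally uniform (\cite[Theorem 10.8]{Roc}).

\begin{proof}
The function $V(p)+v|p|$ is convex, and it tends to infinity when any coordinate tends to $0$ or $\infty$. Hence, it has a minimizer. The function $\ln\lambda_b$ is a maximum of finitely many smooth convex functions. Its subgradients are the vectors $-(f_j/p_j)_j$, where $f$ is an optimal wager for unit wealth. If $\mu$ has a density, ties have measure zero, and we may differentiate under the integral. If $\mu$ has finite support, the integral is a finite sum. In either case, $p$ is a minimizer exactly when it clears $v$. Every outcome is backed at such a $p$, so $p_j\le1$.

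Let $p$ clear $v$, let $\bar p$ cover $v$, and put $U=\{j:p_j>\bar p_j\}$. Proposition \ref{subst prop}(i) gives $v\,p(U)\le v\,\bar p(U)$, so $U$ is empty. This proves uniqueness and the comparison in (ii). Monotonicity follows because $p(v)$ covers every larger volume.

By stability of minimizers, $p(v)$ is continuous. The pool $v|p(v)|$ is bounded by the total wealth, so $|p(v)|\to0$ as $v\to\infty$. As $v\downarrow0$, the pool vanishes, although it contains the wealth of everyone with $b_j>p_j(v)$. Since the density is positive, $|p(v)|\to n$. The dispersed equilibria at $\kappa$ correspond to the volumes with $|p(v)|=1/\kappa$, and (iii) follows.
\end{proof}

From now on, $\pi$ denotes the prices in the syndicated game. A syndicate's {\it share} of Outcome $j$ is $s_j=a_j/X_j$.

\begin{prop}\label{atomic prop}
Suppose that every $X_j$ is positive and that $a$ maximizes (\ref{payoff}). Then there is a $c>0$ such that
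\begin{gather}
s_j=\left(1-c\pi_j/q_j\right)_+\quad\text{for all $j$, with $s_j=0$ if $q_j=0$};\label{share}\\
\sum_j\max\{q_j,c\pi_j\}\ge1/\kappa,\quad\text{with equality if }|a|<w.\label{slack}
\end{gather}
Given (\ref{share}), the inequality in (\ref{slack}) is equivalent to
\begin{equation}\label{rebate}
c\ge1-\kappa\sum_jq_js_j .
\end{equation}
Conversely, if every $d_j$ is positive, a feasible $a$ satisfying (\ref{share}) and (\ref{slack}) maximizes (\ref{payoff}).
\end{prop}

These are Isaacs' conditions (\cite{Isa}) with a budget added. Notice that $c$ can be less than $1$. A syndicate wins back part of whatever it adds to the pool, so it may back an outcome with $q_j<\pi_j$. Much of the work in our upper bounds goes into controlling such wagers.

\begin{proof}
The derivative of (\ref{payoff}) with respect to $a_j$ is
\[
q_j(1-s_j)/\pi_j-1+\kappa\sum_kq_ks_k .
\]
Let $\xi\ge0$ be the multiplier of the budget constraint, and put $c=\xi+1-\kappa\sum_kq_ks_k>0$. The Karush--Kuhn--Tucker conditions say that $q_j(1-s_j)\le c\pi_j$, with equality if $s_j>0$, and that $\xi=0$ if $|a|<w$. The first statement is (\ref{share}). It gives $\max\{q_j,c\pi_j\}=c\pi_j+q_js_j$, and summing over $j$ yields the claims about (\ref{slack}) and (\ref{rebate}).

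For the converse, write (\ref{payoff}) as $|d|-(1-\kappa)|X|-\kappa\sum_jq_jd_j|X|/X_j$. This is concave in the variables $\ln X_j$, and the constraints $X\ge d$ and $|X|\le|d|+w$ are convex in those variables. The conditions are therefore sufficient.
\end{proof}

We build examples backwards, starting from the syndicated equilibrium that we want.

\begin{defn}\label{design def}
A {\it design} at $\kappa$ consists of the following.
\begin{enumerate}
\item Prices $\pi\in(0,1)^n$ with $|\pi|=1/\kappa$.
\item Groups $(q_i,w_i)$ and shares $s_{ij}\in[0,1/2]$ with $x_j:=1-\sum_is_{ij}>0$. Each wager $(\pi_js_{ij})_j$ must be feasible and satisfy (\ref{share}) and (\ref{slack}) for some $c_i>0$.
\item Beliefs $b^1,\dots,b^n\in\Delta$ with $b^j\le\pi$ and $b^j_j=\pi_j$.
\end{enumerate}
Its crowd is $\mu^\circ=\sum_jx_j\pi_j\delta_{b^j}$, and we call the $j$th summand {\it Type $j$}. We write $p^\circ(v)$ for the resulting clearing prices and set $D^\circ=\sup_vv\,(|p^\circ(v)|-1)_+$.
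\end{defn}

A group with $q_i\le\pi$, zero shares, and $c_i=1$ satisfies (ii) whatever its wealth. We call such a group {\it spare}.

\begin{prop}\label{design prop}
Given a design, there is a sequence of crowds $\mu^r$ with continuous, everywhere positive densities such that, with the design's groups:
\begin{enumerate}
\item each population has a syndicated equilibrium at $\kappa$, and all of its syndicated equilibria at $\kappa$ have volume at least $1$;
\item the clearing prices and optimal dispersed revenues satisfy $p^r(v)\to p^\circ(v)$ for each $v>0$ and $\limsup_rD^r\le D^\circ$.
\end{enumerate}
\end{prop}

The proof, in Appendix \ref{design app}, smooths the crowd without changing its total wagers at $\pi$. The bound of $1/2$ on the shares rules out equilibria with a smaller pool.

\begin{thm}\label{fixed thm}
Let $N=\min\{n,m+1\}$. Let $R_s$ and $R_d$ denote the revenues in a syndicated and a dispersed equilibrium of the same population at the same $\kappa$.
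\begin{enumerate}
\item If $n=2$, then $R_s\le R_d$.
\item If $n\ge3$, then $R_s\le NR_d$.
\item Let $n\ge3$, $m\ge1$, $\kappa\in(3/5,1)$, and $N'<N$. There is a population for which both kinds of equilibria exist at $\kappa$ and every pair satisfies $R_s>N'R_d$.
\end{enumerate}
\end{thm}

Here is the idea behind (iii). Each of $N-1$ groups has its own favorite outcome, and all of them like one long shot almost as much. As syndicates, each holds about $1/N$ of its favorite and $1/N$ of the long shot. The crowd supplies the remaining $1/N$ of the long shot and has nothing more to stake there. When the groups disperse, they abandon the long shot, and its pool shrinks by a factor of about $N$. The crowd's backers of the other outcomes are marginal, so they withdraw until the original odds are nearly restored.

For (ii), we count the money on the outcomes that are relatively cheap in the dispersed equilibrium. A syndicate with a large share of one of them also has a large share of each remaining outcome that its members back when dispersed. Its budget then limits how much money it can have moved. The details are in Appendix \ref{fixed app}.

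\begin{thm}\label{opt thm}
Let $M=\min\{n,\,m+1,\,(1-\kappa)^{-1/2}\}$.
\begin{enumerate}
\item For every population, the revenue in any syndicated equilibrium at $\kappa$ satisfies
\[
R_s\le\bigl(7+\sqrt{\ln M}\,\bigr)^2D .
\]
\item There are absolute constants $C$ and $M_0$ with the following property. For all $n$, $m$, and $\kappa$ with $M\ge M_0$, some population has a syndicated equilibrium at $\kappa$, and every such equilibrium satisfies
\[
R_s\ge(\ln M-4\ln\ln M-C)\,D .
\]
\end{enumerate}
\end{thm}

To see where the logarithm comes from, normalize the syndicated volume to $1$. By (\ref{D eq}), the dispersed margin $|p(v)|-1$ is at most $D/v$. We show that, up to lower-order terms, the syndicated revenue is at most the area under this margin over an interval of volumes whose endpoints have ratio $8M$. That area is at most $D\ln(8M)$. For the lower bound, we let the groups run out of money at geometrically spaced volumes. Any one take then captures only about a fraction $1/\ln M$ of the area. Appendix \ref{opt app} has the proof.

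We can now return to the two-stage game of \cite{BM}.

\begin{cor}\label{two stage cor}
If $n=2$, then $S\le D$ for every population. In general, the supremum of $S/D$ over populations with $n$ outcomes and $m$ groups is $(1+o(1))\ln N$ as $N=\min\{n,m+1\}\to\infty$.
\end{cor}

\begin{proof}
When $n=2$, a syndicated equilibrium requires $\kappa>1/2$ (see Step \ref{two step} of Appendix \ref{fixed app}). A dispersed equilibrium then exists at the same $\kappa$, and Theorem \ref{fixed thm}(i) applies. For the second claim, use Theorem \ref{opt thm}(i) with $M\le N$, and Theorem \ref{opt thm}(ii) with $\kappa=1-N^{-2}$.
\end{proof}

\section{Numerical Results}\label{num}

Both of our examples have three outcomes, one high roller, and a take of ordinary size. They can be checked by hand.

\begin{example}
At a fixed take of $20\%$, the revenue can nearly double.

Use the design in Step \ref{fixed lower step} of Appendix \ref{fixed app} with $\kappa=0.8$ and $\varepsilon=0.01$. The prices are $\pi=(0.26,0.98,0.01)$. The high roller has wealth $0.1349$ and belief $q\approx(0.964,0,0.036)$. She stakes $0.13$ on Outcome 1 and $0.0049$ on Outcome 3, and the volume is $1$.

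When her group is dispersed, the vector $\bar p=(0.26,\,0.98,\,1/102)$ covers the volume $0.5202$, and $|\bar p|<1/\kappa$. After smoothing by Proposition \ref{design prop}, every pair of equilibria at this take has $R_s>1.92\,R_d$.
\end{example}

\begin{example}
The house can also gain when it sets the take optimally.

Let $\kappa=5/6$ and $\pi=(0.08,0.98,0.14)$, and consider these bettors.
\[
\begin{array}{l|c|c|c}
&\text{Belief}&\text{Wealth}&\text{Syndicated wager}\\\hline
\text{Group}&(0.16,\ 0.644,\ 0.196)&0.08&(0.04,\ 0,\ 0.04)\\
\text{Type 1}&(0.08,\ 0.92,\ 0)&0.04&(0.04,\ 0,\ 0)\\
\text{Type 2}&(0.01,\ 0.98,\ 0.01)&0.98&(0,\ 0.98,\ 0)\\
\text{Type 3}&(0,\ 0.86,\ 0.14)&0.10&(0,\ 0,\ 0.10)
\end{array}
\]
The group's shares $(1/2,0,2/7)$ satisfy (\ref{share}) and (\ref{slack}) with $c=1$. Hence, this is a design, and its syndicated revenue is $0.2$.

Now disperse the group. For $1/2\le v\le1$, the vector $(0.08/v,\,0.98,\,0.10/v)$ covers $v$. Indeed, the group can stake everything on Outcome 1, Type 3 backs only Outcome 3, and the other types can abstain. The revenue is thus at most $0.18-0.02v\le0.17$.

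For $v<1/2$, everyone is idle at $(0.16,0.98,0.20)$, so the revenue is at most $0.34v<0.17$. For $v>1$, monotonicity and the total wealth bound it by $\min\{0.16v,\,1.2-v\}<0.17$.

We conclude that $D^\circ\le0.17$. Proposition \ref{design prop} now gives a population with $S>1.17\,D$.
\end{example}

\appendix

\section{Proof of Proposition \ref{design prop}}\label{design app}

\step{Construction of $\mu^r$.}

The set $O_j=\{b\in\Delta:b_j>\pi_j,\ b_k<\pi_k\text{ for }k\ne j\}$ is relatively open. It contains $(1-\zeta)b^j+\zeta e_j$ for $0<\zeta\le1$, where $e_j$ is the $j$th vertex of $\Delta$. Choose a probability measure $\phi^r_j$ with a continuous density, supported in $O_j$ within distance $1/r$ of $b^j$. Let $\phi$ be the uniform probability measure on $\Delta$, and let $u_j$ be the amount that the crowd $\phi$ stakes on Outcome $j$ at $\pi$. For large $r$, set
\[
\mu^r=\frac1r\,\phi+\sum_j\left(x_j\pi_j-\frac{u_j}r\right)\phi^r_j .
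\]
This measure has a continuous, everywhere positive density, and $\mu^r\to\mu^\circ$ weakly. At $\pi$, it stakes exactly $x_j\pi_j>0$ on Outcome $j$. By Proposition \ref{atomic prop}, the design's wagers complete a syndicated equilibrium with prices $\pi$ and volume $1$.

\step{No syndicated equilibrium at $\kappa$ has volume $v<1$.}

Suppose that one does, and mark its data with primes. Let $\rho=\min_j\pi'_j/\pi_j\le1$, and let $U$ be the set where the minimum is attained.

We claim that $\rho c'_i\le c_i$ for each $i$. If not, then $c'_i>c_i$ and $c'_i\pi'_j>c_i\pi_j$ for all $j$. By (\ref{share}), $s'_{ij}\le s_{ij}\le1/2$ and
\[
\pi'_js'_{ij}=\frac{q_{ij}s'_{ij}(1-s'_{ij})}{c'_i}\le\frac{q_{ij}s_{ij}(1-s_{ij})}{c_i}=\pi_js_{ij}.
\]
Group $i$ therefore spends at most $vw_i<w_i$, and (\ref{slack}) gives
\[
\sum_j\max\{q_{ij},c'_i\pi'_j\}=1/\kappa\le\sum_j\max\{q_{ij},c_i\pi_j\}.
\]
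The right side exceeds $1$, so $c_i\pi_j>q_{ij}$ for some $j$. The left side is then strictly larger than the right side. This contradiction proves the claim.

It follows that $s'_{ij}\ge s_{ij}$ for all $i$ and all $j\in U$. The crowd's new stake on $U$ is thus at most $v\rho\sum_{j\in U}x_j\pi_j$. Proposition \ref{subst prop}(ii) says that it is at least $\sum_{j\in U}x_j\pi_j$, which is impossible.

\step{Convergence of the dispersed games.}

For fixed $p$, the map $b\mapsto\ln\lambda_b(p)$ is bounded and continuous. The functions $V$ therefore converge pointwise, and stability of minimizers gives $p^r(v)\to p^\circ(v)$.

Let $\bar w$ bound the total wealth for all $r$, and fix a small $\zeta>0$. The quantity $v(|p^r(v)|-1)$ is at most $n\zeta$ for $v\le\zeta$ and at most $0$ for $v\ge\bar w$. Cover $[\zeta,\bar w]$ by finitely many intervals $[u,(1+\zeta)u]$. On each, monotonicity bounds the quantity by $(1+\zeta)u(|p^r(u)|-1)_+$. Hence, $\limsup_rD^r\le\max\{n\zeta,(1+\zeta)D^\circ\}$. Let $\zeta\downarrow0$. \qed

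\section{Proof of Theorem \ref{fixed thm}}\label{fixed app}

In Steps \ref{two step}--\ref{count step}, we fix a syndicated equilibrium with prices $\pi$, shares $s_{ij}$, and constants $c_i$. After rescaling all wealth, its volume is $1$. The dispersed equilibrium has prices $p$ and volume $v$. By (\ref{rev}), $R_s/R_d=1/v$.

\step{If $n=2$, then $v\ge1$.}\label{two step}

By (\ref{slack}), each group has $c_i\pi_k>q_{ik}$ for some $k$, so it backs at most one outcome. If it backs Outcome $j$, then (\ref{share}) and (\ref{rebate}) give
\[
\frac{q_{ij}}{\pi_j}=\frac{c_i}{1-s_{ij}}\ge\frac{1-\kappa q_{ij}s_{ij}}{1-s_{ij}}>1 .
\]
Apart from a $\mu$-null set, every backer of Outcome $j$ thus has a belief with $b_j>\pi_j$. In particular, both prices are below $1$, so $\kappa>1/2$.

Choose $j$ with $p_j\le\pi_j$, and let $k$ be the other outcome. These backers have $b_j>p_j$ and $b_k<1-p_j<p_k$. In the dispersed equilibrium, they stake everything on Outcome $j$. Hence, $vp_j\ge\pi_j\ge p_j$, proving (i).

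\step{A reference vector.}\label{ref step}

This step applies to any $p\in(0,\infty)^n$, and we reuse it in Appendix \ref{opt app}. Let $\tau$ be the minimum of $1$ and the numbers $c_i$ of the groups that are idle at $p$. If $\tau=1$, set $\nu=\pi$. Otherwise, choose an idle group $i_0$ with $c_{i_0}=\tau$ and set $\nu=\max\{\tau\pi,q_{i_0}\}$. Then
\begin{align}
&|\nu|\ge1/\kappa\quad\text{and}\quad\tau\pi\le\nu\le\max\{\tau\pi,p\};\label{P1}\\
&\nu_js_{ij}\le\tau\pi_j\quad\text{if Group $i$ is eager at $p$};\label{P2}\\
&s_{ij}=0\quad\text{if Group $i$ is idle at $p$ and $p_j\le\tau\pi_j$}.\label{P3}
\end{align}
The first two lines are immediate when $\tau=1$. When $\tau<1$, (\ref{P1}) follows from (\ref{slack}) and $q_{i_0}\le p$. For (\ref{P2}), note that $\nu_j(1-s_{i_0j})=\tau\pi_j$ and $s_{ij}\le1-s_{i_0j}$. Finally, (\ref{P3}) holds because $q_{ij}\le p_j\le\tau\pi_j\le c_i\pi_j$.

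By (\ref{P1}), we may define
\begin{equation}\label{E def}
E=\sum_j(\tau\pi_j-p_j)_+=\sum_j(\nu_j-p_j)_+ .
\end{equation}

\step{Light and heavy groups.}\label{heavy step}

Let $n\ge3$, and suppose for a contradiction that $v<1/N$. Put $L=\{j:p_j\le\tau\pi_j\}$. This set is nonempty. Otherwise, (\ref{P1}) and $|p|=1/\kappa$ would give $\nu_j=p_j>\tau\pi_j$ for all $j$. That would force $\tau<1$ and $\nu=q_{i_0}$, although $|q_{i_0}|=1$.

For $k\notin L$, we have $\nu_k\le p_k$. Since $|p|\le|\nu|$,
\begin{equation}\label{balance}
\sum_{k\notin L}(p_k-\nu_k)\le E=\tau\pi(L)-p(L).
\end{equation}

Let $y_{ik}$ be Group $i$'s share of Outcome $k$ in the dispersed equilibrium. Set $y_i=\max_{k\notin L}y_{ik}$, with an empty maximum read as zero. Then
\begin{equation}\label{ysum}
\sum_iy_i\le\min\{m,n-1\}=N-1 .
\end{equation}
Call Group $i$ {\it light} if $s_{ij}\le vy_i$ for all $j\in L$, and {\it heavy} otherwise. By (\ref{P3}), heavy groups are eager at $p$. We claim that each heavy group satisfies
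\begin{equation}\label{keep}
\pi_ks_{ik}\ge vy_{ik}\nu_k\qquad\text{for all }k\notin L .
\end{equation}

We may assume that $y_{ik}>0$. Write $u=vy_i$, $s=s_{ik}$, and $r=\tau\pi_k/p_k\in(0,1)$. Choose $j\in L$ with $s_{ij}>u$. Since the dispersed group backs Outcome $k$,
\[
\frac{q_{ik}}{p_k}\ge\frac{q_{ij}}{p_j}\ge\frac{q_{ij}}{\tau\pi_j}\ge\frac{c_i}{\tau(1-u)} .
\]
By (\ref{share}), $s\ge1-(1-u)r\ge u$. This proves (\ref{keep}) when $\tau=1$.

When $\tau<1$, there is an idle group as well as an eager one. Thus, $N\ge3$ and $u<1/3$. If $r\le1/2$, then $s^2\ge(1+u)^2/4\ge u$. If $r>1/2$, then
\[
rs-u\ge(1-r)\bigl((1-u)r-u\bigr)\ge0 .
\]
In both cases, $s\max\{r,s\}\ge u$. From $\nu_k\le p_k$ and (\ref{P2}), we also have $\nu_k\max\{r,s\}\le\pi_k$. Together, these give $\pi_ks\ge u\nu_k$ and hence (\ref{keep}).

\step{If $n\ge3$, then $v\ge1/N$.}\label{count step}

We count the money on $L$ in the syndicated equilibrium. By Proposition \ref{subst prop}(ii), the crowd stakes no more there than it does in the dispersed equilibrium. A light group stakes at most $vy_i\pi(L)$. A heavy group spends all of its wealth when dispersed. By (\ref{keep}), its syndicated stake on $L$ exceeds its dispersed stake on $L$ by at most $v\sum_{k\notin L}y_{ik}(p_k-\nu_k)$.

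The dispersed stakes on $L$ total $v\,p(L)$, and $\sum_iy_{ik}\le1$. Using (\ref{balance}) and (\ref{ysum}), we get
\[
\pi(L)\le v\,p(L)+vE+v(N-1)\pi(L)=v(\tau+N-1)\pi(L)<\pi(L).
\]
This contradiction proves (ii).

\step{The constant $N$ is sharp.}\label{fixed lower step}

Let $n\ge3$ and $\kappa>3/5$, so that $t<2/3$. Put $k=N-1$, and let $\varepsilon>0$ be small. We choose prices as follows.
\begin{itemize}
\item If $k\ge2$, let $\pi_j=\varepsilon$ for $j>k$, and let $\pi_1=\dots=\pi_k$ be determined by $|\pi|=1/\kappa$.
\item If $k=1$, let $\pi_1=t+\varepsilon$, $\pi_2=1-(n-1)\varepsilon$, and $\pi_j=\varepsilon$ for $j\ge3$.
\end{itemize}
In both cases, $\pi\in(0,1)^n$ and $\pi_n=\varepsilon$.

For $i\le k$, Group $i$ has the shares $s_{ii}=1/N$ and $s_{in}=1/N-\varepsilon$, and no others. Its belief is $q_{ij}=c_i\pi_j/(1-s_{ij})$ for $j\in\{i,n\}$ and zero elsewhere, with $c_i$ chosen so that $|q_i|=1$. Its wealth is $w_i=\pi_is_{ii}+\pi_ns_{in}$. Then (\ref{share}) holds. As $\varepsilon\downarrow0$,
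\[
\sum_j\max\{q_{ij},c_i\pi_j\}-1=c_i\left(\frac1\kappa-\pi_i-\pi_n\right)\longrightarrow
\begin{cases}k(k-1)/(k+1)&\text{if }k\ge2,\\ 1/(2t)&\text{if }k=1.\end{cases}
\]
Both limits are at least $2/3>t$, so (\ref{slack}) holds for small $\varepsilon$. Any remaining groups are spare, with belief $\kappa\pi$. For the crowd, take $b^j_j=\pi_j$ and
\[
b^j_l=\pi_l\,\frac{1-\pi_j}{1/\kappa-\pi_j}\le\kappa\pi_l\qquad\text{for }l\ne j .
\]
This completes a design.

Obtain $\bar p$ from $\pi$ by multiplying the last coordinate by
\[
\zeta=\frac{1-1/N}{1-1/N+\varepsilon},
\]
which lies in $(\kappa,1)$ for small $\varepsilon$. For $i\le k$, we have $q_{ii}/\bar p_i=q_{in}/\bar p_n$. This ratio exceeds $1$ for small $\varepsilon$, because $q_{ii}\to1$. At $\bar p$, Group $i$ may therefore stake everything on Outcome $i$. Type $n$ stakes everything on Outcome $n$, and everyone else is idle. Hence, $\bar p$ covers
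\[
v_\varepsilon=\max\left\{\frac{w_1}{\pi_1},\ \frac{1/N+k\varepsilon}{\zeta}\right\},
\]
which tends to $1/N$ as $\varepsilon\downarrow0$.

Fix $\varepsilon$ with $1/v_\varepsilon>N'$. We have $|p^\circ(v_\varepsilon)|\le|\bar p|<1/\kappa$. For large $r$, Proposition \ref{design prop} gives $|p^r(v_\varepsilon)|<1/\kappa$. By monotonicity, every dispersed equilibrium at $\kappa$ has volume below $v_\varepsilon$. Every syndicated equilibrium has volume at least $1$, and both kinds exist. This proves (iii). \qed

\section{Proof of Theorem \ref{opt thm}}\label{opt app}

Steps \ref{setup step}--\ref{sum step} prove (i), and Steps \ref{log design step}--\ref{log rev step} prove (ii).

\step{Two dispersed markets.}\label{setup step}

Normalize the syndicated equilibrium to have volume $1$, so that $R_s=t$. Let
\[
\varepsilon=\frac1{20+\sqrt{\ln M}},\qquad\eta=\frac{\varepsilon}{8M},\qquad\alpha=p(\varepsilon),\qquad\beta=p(\eta),
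\]
and fix clearing wagers at $\alpha$ and at $\beta$. Proposition \ref{clear prop} gives
\[
\alpha\le\beta,\qquad|\alpha|\le1+D/\varepsilon,\qquad|\beta|\le1+D/\eta .
\]
If $|\alpha|>1/\kappa$, then $t<D/\varepsilon$, and (i) holds. We therefore assume that $|\alpha|\le1/\kappa$.

Define $\tau$, $\nu$, and $E$ as in Step \ref{ref step} of Appendix \ref{fixed app}, with $p=\alpha$. By (\ref{P1}) and (\ref{E def}),
\begin{gather}
E\ge|\nu|-|\alpha|\ge t-D/\varepsilon,\label{tE}\\
\sum_j(\alpha_j-\nu_j)_+\le E,\qquad\sum_j(\beta_j-\nu_j)_+\le E+D/\eta .\label{gains}
\end{gather}
In view of (\ref{tE}), our task is to bound $E$.

The bettors who are eager at $\alpha$ spend all of their wealth there, so that wealth totals at most $\varepsilon|\alpha|\le\varepsilon/\kappa$. Everyone who backs an outcome with $\alpha_j<\tau\pi_j$ in the syndicated equilibrium is among them. For groups, this is (\ref{P3}). For the crowd, it follows from $b_j\ge\pi_j>\alpha_j$. Since $E$ is at most the syndicated money on these outcomes,
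\begin{equation}\label{small}
E\le\varepsilon/\kappa\qquad\text{and}\qquad\sum_{i\text{ eager at }\alpha}w_i\le\varepsilon/\kappa .
\end{equation}

\step{The area under the margin.}

Let $Y=V(\alpha)-V(\beta)$. The function $v\mapsto\min_p\{V(p)+v|p|\}$ is concave, with supergradient $|p(v)|$. Its increment from $\eta$ to $\varepsilon$ is thus $\int_\eta^\varepsilon|p(v)|\,dv$. Rearranging,
\[
Y=\int_\eta^\varepsilon(|p(v)|-1)\,dv+\eta(|\beta|-1)+\varepsilon(1-|\alpha|).
\]
By (\ref{D eq}) and the first inequality in (\ref{tE}),
\begin{equation}\label{Y bound}
Y\le D\ln(8M)+D+\varepsilon E .
\end{equation}

Put $z_b=\lambda_b(\beta)/\lambda_b(\alpha)\in(0,1]$ and $z_i=z_{q_i}$. Then $Y$ is the sum of the nonnegative terms $Y_0=\int\ln(1/z_b)\,\mu(db)$ and $Y_i=w_i\ln(1/z_i)$.

\step{The contribution of one group.}

Let $K=\{j:\beta_j<\tau\pi_j\}$ and $\ell=\pi(K)$. We divide $E$ and $\ell$ among the bettors according to their syndicated shares. Group $i$ contributes
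\[
E_i=\sum_js_{ij}(\tau\pi_j-\alpha_j)_+\qquad\text{and}\qquad\ell_i=\sum_{j\in K}s_{ij}\pi_j ,
\]
and the crowd contributes the rest. Nobody contributes more than her wealth to either sum. By (\ref{P3}), groups that are idle at $\alpha$ contribute nothing.

For a group that is eager at $\alpha$, define
\[
g_i=\left(1-\frac{c_i}{\tau\lambda_i(\beta)}\right)_+ .
\]
Suppose that $s_{ij}>0$. Combining (\ref{share}) with $q_{ij}\le\lambda_i(\beta)\beta_j$ and $q_{ij}\le\lambda_i(\alpha)\alpha_j$ gives
\[
\beta_j\ge\frac{1-g_i}{1-s_{ij}}\,\tau\pi_j\qquad\text{and}\qquad\alpha_j\ge z_i\,\frac{1-g_i}{1-s_{ij}}\,\tau\pi_j .
\]
If $s_{ij}>g_i$, it follows that $j\notin K$ and $\tau\pi_j-\alpha_j\le(1-z_i)\pi_j$. For any $s_{ij}>0$, it follows that $\tau\pi_j-\alpha_j\le(g_i+1-z_i)\pi_j$. Since $1-z_i\le\ln(1/z_i)$, we obtain
\begin{equation}\label{one group}
E_i\le Y_i+g_i\min\{E,w_i\}\qquad\text{and}\qquad\ell_i\le\min\{g_i\ell,w_i\}.
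\end{equation}

\step{Groups that are eager at $\alpha$ and idle at $\beta$.}\label{idle step}

If such a group has $\lambda_i(\alpha)\ge3$, then $Y_i\ge w_i$, so both $E_i$ and $\ell_i$ are at most $Y_i$.

Let $I$ be the set of those with $\lambda_i(\alpha)<3$ and $g_i>0$. For $i\in I$, we have $c_i<\tau\le1$, and (\ref{rebate}) gives
\[
g_i\le1-c_i\le\kappa\sum_jq_{ij}s_{ij}.
\]
If $0<s_{ij}\le1/2$, then $q_{ij}\le2\pi_j$ by (\ref{share}). If $s_{ij}>1/2$, then $\nu_j\le2\pi_j$ by (\ref{P2}), while $q_{ij}\le3\alpha_j$. In both cases, $q_{ij}\le6\pi_j+3(\alpha_j-\nu_j)_+$. By (\ref{gains}) and (\ref{small}),
\[
\sum_{i\in I}g_i\le\kappa\Bigl(6\sum_{i\in I}w_i+3E\Bigr)\le9\varepsilon .
\]
By (\ref{one group}), the groups in this step contribute at most $9\varepsilon E$ to $E$ and $9\varepsilon\ell$ to $\ell$, beyond their terms $Y_i$.

\step{Groups that are eager at $\beta$.}

Let $y_{ik}$ be Group $i$'s share of Outcome $k$ in the clearing wagers at $\beta$, and let $y_i=\max_ky_{ik}$. Then $\sum_iy_i\le\min\{m,n\}\le N$. We now call a group that is eager at $\beta$ {\it light} if $g_i\le8\eta y_i$, and {\it heavy} otherwise.

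If $M=N$, the numbers $g_i$ of the light groups sum to at most $\varepsilon$. In any case, each of them is at most $8\eta$, and the light groups' wealth totals at most $\eta|\beta|\le\eta+D$. Set
\[
J=\begin{cases}0&\text{if }M=N,\\ \eta+D&\text{if }M<N.\end{cases}
\]
By (\ref{one group}), the light groups contribute at most $\varepsilon E+8\eta J$ to $E$, beyond their terms $Y_i$. They contribute at most $\varepsilon\ell+J$ to $\ell$.

Now let Group $i$ be heavy, and let $k\notin K$ satisfy $y_{ik}>0$. Then $q_{ik}=\lambda_i(\beta)\beta_k$ and $g_i>0$, so (\ref{share}) gives
\[
1-s_{ik}\le(1-g_i)\,\tau\pi_k/\beta_k\le1-g_i .
\]
If $\beta_k\le4\pi_k$, the group's stake on Outcome $k$ at $\beta$ is
\[
\eta y_{ik}\beta_k\le g_i\pi_k/2\le s_{ik}\pi_k/2 .
\]
If $\beta_k>4\pi_k$, then $s_{ik}>3/4$. By (\ref{P2}), $\nu_k\le2\pi_k<\beta_k/2$, and so
\[
\eta y_{ik}\beta_k\le2\eta y_{ik}(\beta_k-\nu_k).
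\]
The group spends all of $w_i$ at $\beta$, and $\sum_ks_{ik}\pi_k\le w_i$. Writing $B_i$ for its stake on $K$ at $\beta$, we conclude that
\begin{equation}\label{heavy wealth}
w_i\le2B_i+4\eta\sum_ky_{ik}(\beta_k-\nu_k)_+ .
\end{equation}

\step{The crowd.}\label{crowd step}

Call a crowd member {\it light} if $\lambda_b(\beta)\le\lambda_b(\pi)/\tau$, and {\it heavy} otherwise. If a light member backs Outcome $j$ at $\pi$, then $b_j=\lambda_b(\pi)\pi_j$. Hence, $\beta_j\ge\tau\pi_j$ and $\alpha_j\ge z_b\tau\pi_j$. The light members therefore contribute nothing to $\ell$ and at most $Y_0$ to $E$.

A heavy member is eager at $\beta$. Each outcome $k$ that she backs there has $b_k/\beta_k>b_k/(\tau\pi_k)$, so she stakes all of her wealth on $K$.

Let $H$ be the total wealth of the heavy groups and the heavy crowd members. The money on $K$ at $\beta$ is $\eta\beta(K)\le\eta\ell$. By (\ref{heavy wealth}) and (\ref{gains}),
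\begin{equation}\label{H bound}
H\le2\eta\ell+4D+4\eta E .
\end{equation}

\step{The upper bound.}\label{sum step}

Put $F=Y+H$. Adding the contributions from Steps \ref{idle step}--\ref{crowd step} gives
\begin{equation}\label{two ineq}
(1-10\varepsilon)E\le F+8\eta J\qquad\text{and}\qquad(1-10\varepsilon)\ell\le F+J .
\end{equation}
Since $\varepsilon\le1/20$, the second inequality implies that $\ell\le2(F+J)$. Write $A=5+\ln(8M)$. Using (\ref{Y bound}), (\ref{H bound}), and $4\eta\le\varepsilon/2$, we get
\[
(1-\varepsilon/2)F\le AD+\tfrac32\varepsilon E+4\eta J .
\]
Multiplying the first inequality in (\ref{two ineq}) by $1-\varepsilon/2$ now yields
\[
(1-12\varepsilon)E\le AD+12\eta J .
\]
If $J\ne0$, then $M^{-2}=1-\kappa\le t$, so $12\eta^2\le\varepsilon t$. Also, $12\eta\le1/10$. In all cases, then, $12\eta J\le\varepsilon t+D/10$. Substituting (\ref{tE}) and using $A+1.1<9+\ln M$, we find that
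\[
\frac tD\le\frac1\varepsilon+\frac{9+\ln M}{1-13\varepsilon}.
\]
With $x=\sqrt{\ln M}$, the right side equals
\[
20+x+(9+x^2)\left(1+\frac{13}{7+x}\right)\le x^2+14x+46<(7+x)^2 .
\]
This proves (i).

\step{A design with geometrically spaced groups.}\label{log design step}

Let $M$ be large. All implied constants below are absolute. Put $k=\lfloor M\rfloor-2$, so that
\[
k\le m,\qquad k+2\le n,\qquad t\le\frac1{M^2-1}\le\frac1{k^2}.
\]
Define
\[
\Lambda=\ln k,\qquad s=\frac1{k+1},\qquad h=\frac\Lambda k,\qquad\delta=1-(1-s)(1-h)\le h\left(1+\frac1\Lambda\right).
\]
Let $\xi_1<\dots<\xi_k$ be the geometric sequence from $\xi_1=\Lambda^2/k$ to $\xi_k=\Lambda^{-2}$. Its ratio is $e^\gamma$, where $\gamma=(\Lambda-4\ln\Lambda)/(k-1)$. Set
\[
\pi_n=t/h\qquad\text{and}\qquad\pi_i=s\pi_n/\xi_i\quad\text{for }i\le k .
\]
Then $t<\pi_n\le1/(k\Lambda)$ and $\sum_{i\le k}\pi_i\le\pi_n/\xi_1\le\Lambda^{-3}$. The remainder $1+t-\pi_n-\sum_{i\le k}\pi_i$ thus lies in $(0,1)$. We divide it equally among $\pi_{k+1},\dots,\pi_{n-1}$.

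For $i\le k$, Group $i$ has $c_i=1$ and the shares $s_{ii}=\delta$ and $s_{in}=s$, and no others. Let $q_{ii}=\pi_i/(1-\delta)$ and $q_{in}=\pi_n/(1-s)$. Spread the remaining probability over the other outcomes in proportion to $\pi$. Then $q_{ij}\le\pi_j$ on those outcomes, so (\ref{share}) holds. Give the group exactly the wealth that it spends:
\[
w_i=\delta\pi_i+s\pi_n=v_i\pi_i,\qquad\text{where }v_i=\delta+\xi_i .
\]
Condition (\ref{slack}) holds because $c_i=1$ and the budget binds.

Obtain $\bar p$ from $\pi$ by replacing $\pi_n$ with $(1-h)\pi_n=\pi_n-t$. Then $\bar p\in\Delta$. Give the belief $\bar p$ to every Type $j\ne n$ and to all remaining groups, which are spare. Let $b^n$ be any belief allowed by Definition \ref{design def}. This completes a design, in which $x_n=1-ks=s$.

\step{The lower bound.}\label{log rev step}

First, let $v\ge v_k$. For $i\le k$, we have $q_{ii}/\bar p_i=q_{in}/\bar p_n=1/(1-\delta)$. At $\bar p$, Group $i$ may thus stake all of $v_i\pi_i$ on Outcome $i$. Type $n$ stakes $s\pi_n$ on Outcome $n$, which is at most $v_k\bar p_n$ for large $k$. Everyone else is idle. Hence, $\bar p$ covers $v$, and $|p^\circ(v)|\le1$.

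Next, let $v<v_k$, and let $l$ be the least index with $v_l>v$. Obtain $\hat p$ from $\pi$ by raising $\pi_n$ to $\pi_n/(1-s)$ and raising $\pi_i$ to $\pi_i/(1-\delta)$ for $l\le i\le k$. At $\hat p$, each Group $i<l$ stakes $v_i\pi_i\le v\hat p_i$ on Outcome $i$, and everyone else is idle. Hence, $\hat p$ covers $v$, and
\begin{align*}
v\,(|p^\circ(v)|-1)&\le v\left(t+\frac t\Lambda+\frac{\delta s\pi_n}{1-\delta}\sum_{i=l}^k\frac1{\xi_i}\right)\\
&\le2v_kt+\frac{v_l}{\xi_l}\cdot\frac{\delta\pi_n}{1-\delta}\cdot\frac s{1-e^{-\gamma}} .
\end{align*}
Here $v_k=O(\Lambda^{-2})$, and
\[
\frac{v_l}{\xi_l}\le1+\frac2\Lambda,\qquad\delta\pi_n\le t\left(1+\frac1\Lambda\right),\qquad\frac s{1-e^{-\gamma}}\le\frac{(1+\gamma)s}\gamma\le\frac{1+\gamma}{\Lambda-4\ln\Lambda}.
\]
Both $\gamma$ and $\delta$ are $O(\Lambda/k)$. It follows that
\[
D^\circ\le\frac{1+O(1/\Lambda)}{\Lambda-4\ln\Lambda}\;t .
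\]
By Proposition \ref{design prop}, some population satisfies the same bound for $D$, with a larger implied constant. It has a syndicated equilibrium at $\kappa$, and each such equilibrium has revenue at least $t$. Since $\Lambda=\ln M+o(1)$, this proves (ii). \qed

\begin{thebibliography}{99}

\bibitem{BM} E. Bayraktar and A. Munk, {\it High-roller impact: A large generalized game model of parimutuel wagering}, Market Microstructure and Liquidity, 3 (2017), 1750006. arXiv:1605.03653.

\bibitem{CQ} S. Chadha and R. E. Quandt, {\it Betting bias and market equilibrium in racetrack betting}, Applied Financial Economics, 6 (1996), pp.~287--292.

\bibitem{CYZ} L. Chen, Y. Ye, and J. Zhang, {\it A note on equilibrium pricing as convex optimization}, in Proceedings of WINE, 2007.

\bibitem{Cole} R. Cole, N. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. V. Vazirani, and S. Yazdanbod, {\it Convex program duality, Fisher markets, and Nash social welfare}, in Proceedings of ACM EC, 2017.

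\bibitem{CCS} R. Cominetti, J. R. Correa, and N. E. Stier-Moses, {\it The impact of oligopolistic competition in networks}, Operations Research, 57 (2009), pp.~1421--1437.

\bibitem{Con} V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, E. Sodomka, N. E. Stier-Moses, and C. Wilkens, {\it Pacing equilibrium in first-price auction markets}, arXiv:1811.07166.

\bibitem{EG} E. Eisenberg and D. Gale, {\it Consensus of subjective probabilities: The pari-mutuel method}, Annals of Mathematical Statistics, 30 (1959), pp.~165--168.

\bibitem{FLZ} M. Feldman, K. Lai, and L. Zhang, {\it The proportional-share allocation market for computational resources}, IEEE Transactions on Parallel and Distributed Systems, 20 (2009), pp.~1075--1088.

\bibitem{FGL} S. Finster, P. W. Goldberg, and E. Lock, {\it Competitive and revenue-optimal pricing with budgets}, arXiv:2310.03692.

\bibitem{HN} S. Hart and N. Nisan, {\it Approximate revenue maximization with multiple items}, Journal of Economic Theory, 172 (2017), pp.~313--347.

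\bibitem{HTW} A. Hayrapetyan, \'E. Tardos, and T. Wexler, {\it The effect of collusion in congestion games}, in Proceedings of ACM STOC, 2006.

\bibitem{Isa} R. Isaacs, {\it Optimal horse race bets}, American Mathematical Monthly, 60 (1953), pp.~310--315.

\bibitem{OS} M. Ottaviani and P. N. S\o rensen, {\it The timing of parimutuel bets}, working paper, 2006.

\bibitem{Roc} R. T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

\bibitem{SS} L. Shapley and M. Shubik, {\it Trade using one commodity as a means of payment}, Journal of Political Economy, 85 (1977), pp.~937--968.

\bibitem{Wat} T. Watanabe, {\it A parimutuel system with two horses and a continuum of bettors}, Journal of Mathematical Economics, 28 (1997), pp.~85--100.

\end{thebibliography}

\end{document}
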